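\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lf}{\tilde{F}}
\newcommand{\Lr}{\tilde{r}}
\newcommand{\LPri}{\tilde{\mu}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof that Optimal Forecast Aggregation Can Be Learned
in Partial Evidence Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the repeated aggregation of forecasts made by $n$ Bayesian experts,
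each of whom sees some of a collection of conditionally independent signals.
The main theorems of Babichenko and Garber state that if the evidence matrix has
minimal singular value at least $\sigma>0$, then an aggregator can keep his regret
against the fully informed Bayesian forecast at $\tilde O(n\sigma^{-1}\sqrt T)$
over $T$ periods. This holds for a fixed information structure with an unknown
prior, and for changing structures with known priors.

We give a short, self-contained proof of both theorems. The aggregator runs
gradient descent on the experts' weights and, when forecasting, gives each expert
a bonus weight proportional to her confidence. The bonus cancels the troublesome
term in the usual analysis. The proof needs no threshold for extreme forecasts, no
projection, and no estimate of the prior. It covers all priors, has explicit
constants, and removes the logarithmic factors from the dynamic bound.
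\end{abstract}

\section{Introduction}

Can an aggregator who sees only forecasts learn to predict as well as someone who
sees all the evidence behind them? \citet{BG18,BG21} gave a positive answer for a
broad class of information structures. Our purpose is to prove their result more
simply. A proof has to answer three questions.

\medskip\noindent
\textbf{What is there to learn?}
A vector of weights. Babichenko and Garber observed that the optimal forecast is
linear in the experts' forecasts and the prior, once all of these are written as
log-odds. We keep this part of their argument.

\medskip\noindent
\textbf{What should be done about very confident experts?}
Log-odds are unbounded, so the standard guarantee for gradient descent does not
apply. The original proof gives nearly certain forecasts an algorithm and an
analysis of their own. We use one formula for all forecasts in $(0,1)$.

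\medskip\noindent
\textbf{What if the prior is unknown?}
The original proof estimates it and follows the estimation error through the
algorithm. We absorb it into the weights that are being learned anyway.

\subsection{Partial evidence environment}
There are $m$ signals about a binary state, independent conditional on that state.
A $0/1$ \emph{evidence matrix} $A$ records which of the $n$ experts sees which
signal. Experts may share signals, so treating their forecasts as independent
would count some evidence more than once. The aggregator has to correct for this
without being told $A$ or the distribution of the signals.

\subsection{Summary of Results}
We prove both main theorems of \citet{BG18}.\footnote{Theorem numbers and
descriptions of the original proof refer to the arXiv version. We have not
compared our proof with the text of the journal version.}
Suppose that $A$ is injective, with minimal singular value at least $\sigma$. In a
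static environment with an unknown prior, the regret is at most
$6n\sigma^{-1}\sqrt T\ln T$ (Theorem~\ref{th:stat}). In a dynamic environment with
known priors, it is at most $\frac92 n\sigma^{-1}\sqrt T$ (Theorem~\ref{th:dyn}).
As in the original, each period takes $O(n)$ elementary operations. We do not
revisit the impossibility results of that paper.

Table~\ref{tb:compare} shows where the proof has become simpler. No result from
online learning is used as a black box.

\begin{table}[h]
\centering\small
\caption{The ingredients of the two proofs.}\label{tb:compare}
\medskip
\begin{tabular}{p{2.9cm}p{5.6cm}p{4.6cm}}
\toprule
 & \citet{BG18} & This paper\\
\midrule
Learning the weights
 & A cited regret bound for projected gradient descent
 & One telescoping sum (Lemma~\ref{lem:main})\\[3pt]
Confident experts
 & A threshold, a second algorithm, and three lemmas that rest on an extremal
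   problem over information structures
 & A bonus term and the inequality $a^2\le e^{|a|}$\\[3pt]
Unknown prior
 & A sampling phase, Hoeffding's inequality, a failure event, and a perturbation
   bound
 & A constant input\\[3pt]
Priors near $0$ or $1$
 & Argument omitted
 & Included\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}
The usual analysis of gradient descent with step size $\eta$ charges about
$\eta a^2$ for an expert who reports log-odds $a$. Nothing in the model bounds this
charge, even in expectation. However, a Bayesian expert with large $|a|$ almost
always leans toward the true state.

We therefore add $\eta|a|/2$ to her weight, for the current forecast only. If she
leans toward the true state, the gain from this bonus pays her entire charge. If
she leans the other way, the charge and the bonus together cost at most $\eta a^2$.
The latter happens with probability $1/(1+e^{|a|})$. Hence her expected cost is at
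most $\eta$, however confident she is.

\subsection{Related Literature}
The argument draws on two bodies of work.

\subsubsection{Forecast aggregation}
The product rule for combining conditionally independent evidence is classical;
see \citet{Bordley}. \citet{ABS} study an ignorant aggregator who faces Bayesian
experts once. The repeated model and the two theorems are due to \citet{BG18}. So
are the linear representation in Section~\ref{sec:ll}, the use of gradient descent
for this problem, and the idea that a confident expert can be
trusted.\footnote{Avoiding the sampling phase also avoids a slip in the arXiv proof
of Theorem~\ref{th:stat}. The error $T_1^{-1/2}\ln T$ after
$T_1=n\sigma^{-1}\sqrt T$ samples is treated there as being of order $T^{-1/2}$, up
to logarithms. Its order is $T^{-1/4}$, so that calculation gives a regret of order
$T^{3/4}$. Our proof confirms the stated rate.}
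\citet{LC} study the sample complexity of aggregation, and rely on these results
when discussing partial evidence.

The closest later work is that of \citet{NR}, who learn weights for log-odds
pooling and use the calibration of the experts to show that large gradients are
rare. We use calibration for a similar purpose. Their weights lie in the simplex,
which need not contain the optimal weights here. They also require the weights to
be chosen before the forecasts arrive, which rules out our bonus. The model of
Babichenko and Garber has no such requirement.

\subsubsection{Machine Learning}
The telescoping sum in Lemma~\ref{lem:main} is the standard analysis of online
gradient descent \citep{Zinkevich}, and learning an intercept through a constant
input is routine in regression. Letting the weights depend on the current input is
an idea of \citet{Vovk} and \citet{AW}. For logistic regression with bounded
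inputs, predictors that are nonlinear in the input achieve logarithmic regret
\citep{KN,FKLMS,JGR}.

Our bonus has the form of an optimistic step \citep{RS}. Its role resembles that of
the second-order corrections of \citet{SL}, and that of the negative term with
which \citet{vdH} offsets a squared gradient. What we add is the particular bonus,
and the observation that it leaves a charge only for inputs of the wrong sign. We
know of no earlier source for this.

\section{Model}

We use the model of \citet{BG18}. The state is $\omega\in\{0,1\}$, with prior
$\mu=\Pro(\omega=1)$. The signals $s=(s_1,\dots,s_m)$ are independent given
$\omega$, and $C$ is the joint law of $(\omega,s)$. Expert $i\in[n]$ sees signal
$j$ if and only if $A(i,j)=1$, where $A\in\{0,1\}^{n\times m}$. Her forecast and
the optimal forecast are
\[
F_i=\Pro\bigl(\omega=1\mid (s_j)_{j:A(i,j)=1}\bigr)
\qquad\text{and}\qquad
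r^*=\Pro(\omega=1\mid s).
\]
A forecast $r$ incurs the logarithmic loss $l(r,1)=-\ln r$ or $l(r,0)=-\ln(1-r)$.

In period $t\in[T]$ a fresh pair $(\omega_t,s_t)$ is drawn from a law $C_t$ with
prior $\mu_t$. The aggregator sees the profile $F_t=(F_{t,i})_{i\in[n]}$, announces
$r_t$, and then sees $\omega_t$. He is \emph{prior-aware} if he is also told
$\mu_t$ before forecasting, and \emph{prior-ignorant} otherwise. The matrix $A$
never changes. The environment is \emph{static} if all $C_t$ are equal. In a
\emph{dynamic} environment they are arbitrary, and may even depend on the past.

\begin{definition}
The \emph{total regret} of an algorithm is
\[
\E\sum_{t=1}^T\bigl(l(r_t,\omega_t)-l(r_t^*,\omega_t)\bigr).
\]
The aggregator \emph{guarantees} a total regret of $R(T)$ on a class of
environments if one algorithm, which may depend on $T$, has total regret at most
$R(T)$ throughout the class. He \emph{learns the optimal aggregation} if this is
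possible with $R(T)=o(T)$.
\end{definition}

\section{Results}

Norms are Euclidean, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$. This number is
positive exactly when $A$ is injective. Neither theorem restricts the priors or the
strength of the signals.

\subsection{Static Environment}

\begin{theorem}\label{th:stat}
In static environments with injective $A$, a prior-ignorant aggregator learns the
optimal aggregation. On the class with $\sigma_{\min}(A)\ge\sigma>0$, he guarantees
a total regret of $6\,n\sigma^{-1}\sqrt T\ln T$ for every $T\ge3$.
\end{theorem}

\subsection{Dynamic Environment}

When the structure changes over time, a prior-ignorant aggregator cannot learn
\citep[Proposition~2]{BG18}. Knowing the priors is enough.

\begin{theorem}\label{th:dyn}
In dynamic environments with injective $A$, a prior-aware aggregator learns the
optimal aggregation. On the class with $\sigma_{\min}(A)\ge\sigma>0$, he guarantees
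a total regret of $\frac92\,n\sigma^{-1}\sqrt T$ for every $T\ge1$.
\end{theorem}

\section{Proofs}

We first recall why the problem is linear. We then prove Theorem~\ref{th:dyn}, and
obtain Theorem~\ref{th:stat} by changing the input of the algorithm.

\subsection{Translation to the log-likelihood space}\label{sec:ll}

Write $\tilde p=\ln\frac{p}{1-p}$ for the log-odds of a probability $p$. A forecast
$r$ with log-odds $a\in\R$ has loss
\[
\ell(a,\omega)=\ln(1+e^a)-\omega a.
\]
This function is nonnegative and convex in $a$, with derivative $r-\omega$.

Let $\sigma_{\min}(A)\ge\sigma>0$ and put $W=\sqrt n/\sigma$. The columns of $A$
have norm at most $\sqrt n$, so $W\ge1$. Since $m\le n$, the vector
$h^*=A(A^\top A)^{-1}\one_m$ satisfies
\[
A^\top h^*=\one_m,\qquad
\|h^*\|^2=\one_m^\top(A^\top A)^{-1}\one_m\le m/\sigma^2\le W^2.
\]
Put $b=\frac1n\one_n-h^*$, so that $\|b\|\le 2W$.

If an expert reports exactly $0$ or $1$, she is right with probability one. In such
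a period the aggregator copies her, loses nothing, and makes no update. Let
$N\subseteq[T]$ be the set of the remaining periods.

Consider a period in $N$, and let $y_j$ be the log-likelihood ratio of the signal
$s_j$, for $\omega=1$ against $\omega=0$. Every signal is seen by some expert,
because $A^\top h^*=\one_m$, and no expert is certain. Hence $\LPri$ and all $y_j$
are finite almost surely. By Bayes' rule and conditional independence,
$\Lf=\LPri\one_n+Ay$ and $\Lr^*=\LPri+\one_m\cdot y$. Therefore
\begin{equation}\label{eq:linear}
\Lr^*=\LPri+h^*\cdot Ay=h^*\cdot\Lf+b\cdot(\LPri\one_n).
\end{equation}

\subsection{Proof of Theorem \ref{th:dyn}}

\subsubsection{The algorithm}

Fix $\eta>0$ and start with the weights $h=\zero_{2n}$. In period $t\in N$ the
algorithm receives an input $z_t\in\R^{2n}$, specified below. It announces the
forecast $r_t$ and then updates the weights according to
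\begin{equation}\label{eq:alg}
\Lr_t=\sum_{i=1}^{2n}\Bigl(h_i+\frac\eta2|z_{t,i}|\Bigr)z_{t,i},
\qquad\quad
h\gets h-\eta\,(r_t-\omega_t)\,z_t.
\end{equation}

Say that $a$ has the \emph{wrong sign} if $a>0$ and $\omega=0$, or if $a<0$ and
$\omega=1$. Let $\phi(a,\omega)=a^2$ in these cases, and $\phi(a,\omega)=0$
otherwise.

\begin{lemma}\label{lem:main}
For every sequence of inputs and states, and every $u\in\R^{2n}$,
\[
\sum_{t\in N}\bigl(\ell(\Lr_t,\omega_t)-\ell(u\cdot z_t,\omega_t)\bigr)
\le\frac{\|u\|^2}{2\eta}+\eta\sum_{t\in N}\sum_{i=1}^{2n}\phi(z_{t,i},\omega_t).
\]
\end{lemma}

\begin{proof}
Fix a period and drop its index. Let $g=r-\omega$, and let $h'=h-\eta gz$ be the
updated weights. Using convexity, then \eqref{eq:alg}, and then expanding
$\|h'-u\|^2$, we get
\begin{align*}
\ell(\Lr,\omega)-\ell(u\cdot z,\omega)
&\le g\,(\Lr-u\cdot z)
 = g\,(h-u)\cdot z+\frac\eta2\sum_i gz_i|z_i|\\
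&=\frac{\|h-u\|^2-\|h'-u\|^2}{2\eta}
  +\frac\eta2\sum_i\bigl(g^2z_i^2+gz_i|z_i|\bigr).
\end{align*}
Here $|g|\le1$, and $gz_i>0$ exactly when $z_i$ has the wrong sign. In that case
the $i$th summand is $(g^2+|g|)z_i^2\le2z_i^2$. Otherwise it is
$(g^2-|g|)z_i^2\le0$. Now sum over the periods. The fractions telescope to at most
$\|u\|^2/(2\eta)$.
\end{proof}

\subsubsection{The regret}

The prior-aware aggregator uses the input $z_t=(\Lf_t,\LPri_t\one_n)$. In effect he
adds $n$ experts who see no signal. Each coordinate of $z_t$ is thus the log-odds
of a Bayesian belief about $\omega_t$. Given that it equals $a\in\R$, it has the
wrong sign with probability at most $1/(1+e^{|a|})$. An infinite value has the
wrong sign with probability zero. So for all $t\in[T]$ and all $i$,
\begin{equation}\label{eq:calib}
\E\,\phi(z_{t,i},\omega_t)\le\sup_{a\in\R}\frac{a^2}{1+e^{|a|}}\le1.
\end{equation}

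Since $\phi\ge0$, we may extend the sum on the right of Lemma~\ref{lem:main} to all
$t\in[T]$ before taking expectations. The aggregator loses nothing outside $N$, so
for every fixed $u\in\R^{2n}$,
\begin{equation}\label{eq:master}
\E\sum_{t=1}^T l(r_t,\omega_t)
\le\E\sum_{t\in N}\ell(u\cdot z_t,\omega_t)+\frac{\|u\|^2}{2\eta}+2\eta nT.
\end{equation}

Take $u=(h^*,b)$. Then $\|u\|^2\le5W^2$, and $u\cdot z_t=\Lr_t^*$ for $t\in N$ by
\eqref{eq:linear}. The total regret is therefore at most $5W^2/(2\eta)+2\eta nT$.
For $\eta=W/\sqrt{nT}$ this equals
\[
\tfrac92\,W\sqrt{nT}=\tfrac92\,n\sigma^{-1}\sqrt T.
\]
Finally, only finitely many $0/1$ matrices with $n$ rows are injective, so one
$\sigma=\sigma(n)>0$ serves for all of them. Hence injectivity alone gives a total
regret of $o(T)$. \qed

\subsection{Proof of Theorem \ref{th:stat}}

The prior-ignorant aggregator runs \eqref{eq:alg} on the input
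$z_t=(\Lf_t,\one_n)$. Since $\phi(1,\omega)\le1$, each coordinate still satisfies
$\E\,\phi(z_{t,i},\omega_t)\le1$, and so \eqref{eq:master} still holds. Put
$L=\ln T\ge1$ and $\eta=LW/\sqrt{nT}$. The vector $u$ occurs only in the analysis,
so it may depend on the unknown prior.

\begin{itemize}
\item If $|\LPri|\le L$, take $u=(h^*,\LPri b)$. Then $u\cdot z_t=\Lr_t^*$ for
$t\in N$, by \eqref{eq:linear}.
\item If $\LPri<-L$, then $\mu<1/T$. Take $u=(\zero_n,-\frac Ln\one_n)$, so that
$u\cdot z_t=-L$. Over all $T$ periods, this constant forecast has expected loss
$T\ln(1+1/T)+T\mu L\le1+L$. The case $\LPri>L$ is symmetric.
\end{itemize}

In each case $\|u\|^2\le5L^2W^2$, and the first term on the right of
\eqref{eq:master} exceeds the optimal expected loss by at most $1+L$. So for
$T\ge3$ the total regret is at most
\[
1+L+\frac{5L^2W^2}{2\eta}+2\eta nT
=1+L+\tfrac92\,LW\sqrt{nT}
\le6\,n\sigma^{-1}\sqrt T\ln T.
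\]
Taking $\sigma=\sigma(n)$ as before shows that injectivity alone suffices for
learning. \qed

\begin{remark}
Injectivity served only to produce $h^*$. Suppose that $A^\top h^*=\one_m$ has some
solution of norm at most $W$, where $W\ge1$. The same proofs then give the bounds
$6W\sqrt{nT}\ln T$ and $\frac92W\sqrt{nT}$. A solution exists exactly when $\ker A$
is orthogonal to $\one_m$. This includes the case set aside in the footnote to
Proposition~1 of \citet{BG18}; we claim no priority for this extension.
\end{remark}

\end{document}
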